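# On the Exponential Advantage of Diffusion over Centralized Adversarial Training in Escaping Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized training is believed to leave poor local minima sooner than centralized training. The theory behind this belief compares small fluctuations inside one basin and does not show that any barrier is crossed. This work compares actual escape times and finds an exponential gap. For a network of $K$ agents, we give an explicit combination matrix, independent of the loss, with which the unmodified diffusion strategy reaches and keeps the *global* minimum of a smooth nonconvex adversarial risk. The step size, batch size and perturbation bound stay fixed as $K$ grows. We assume that the iterates stay bounded, that the gradient noise is nondegenerate, and that escape is possible at all. When the critical points are nondegenerate, diffusion attains global excess risk $\widetilde O(1/K)$ after a number of iterations that is quasi-polynomial in $K$. For any analytic risk, $\exp(o(\sqrt K))$ iterations make the excess risk vanish. Centralized training with the same step size and total batch remains in a spurious minimum for $\exp(\Omega(K))$ iterations. We also identify which of several global minimizers is selected, and when flatness decides.

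## I. Introduction

Adversarial training [2] replaces each training loss by its worst value over small changes of the input. The resulting risk is nonconvex and costly to evaluate, so the work is often shared among many agents. They may update one common model, as in *centralized* training. Alternatively, they may keep separate models and average them over a graph, as in the *diffusion* and *consensus* strategies [3].

Classical analyses treat disagreement among agents as an error. They show that decentralized methods can match centralized ones in reaching stationary points [4] and leaving saddles [5]. More recent work suggests that disagreement is useful. Zhu et al. [6] relate it to sharpness-aware minimization, and Wang and Johansson [7] compute the curvature penalty it induces in a linearized model. Cao et al. [8] introduce the *escaping efficiency*, the expected rise of the risk above a local minimum during $O(1/\mu)$ iterations of step size $\mu$. Cao, Yuan and Sayed [1] carry this analysis to adversarial training. For large batches and perturbation bounds $\epsilon\le O(\mu^2)$, they find a larger rise for decentralized methods. In their experiments with strong attacks, these methods also reach a much lower training error.

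In the regime of [1], however, the rise is $O(\mu^2)$ for every method, whereas a barrier has a height of order one. Barrier crossing is understood for a single learner. Azizian et al. [9], [10] show that it takes a time exponential in the inverse noise level, and that the state preferred in the long run depends on the noise and need not minimize the risk. Known remedies change the algorithm, by annealing [11], [12] or by exchanging replicas according to their loss values [13]. Two questions remain:

- *Can averaging over a graph, by itself, shorten the true escape time by more than a constant factor in the exponent?*
- *Does the network then arrive at a better minimum and stay there?*

We answer both affirmatively. The contributions are as follows.

(1) We construct a symmetric, doubly stochastic matrix with spectral gap at least $1/\log^2K$ for which diffusion is a global optimizer (Theorem 1). No annealing, restarts or function values are used, and $\epsilon$ need not be small. The guarantee holds from every initialization and at every sufficiently late iteration.

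(2) We show that centralized training is trapped for $\exp(\Omega(K))$ iterations, and so is diffusion whenever the spectral gap is large relative to $\mu$ (Theorem 2). To our knowledge, these two theorems give the first exponential separation in iteration count in favor of decentralized training.

(3) For networks built from copies of a heterogeneous base graph, we determine how ties between global minimizers are broken (Theorem 3). Gradient heterogeneity decides first. When it does not depend on the model, the network selects the flattest minimizer, in exactly the sense of the diffusion term of [1].

The results are asymptotic in $K$ and concern a designed topology. Section III-D states their limits.

## II. Preliminaries

### A. Problem statement

There are $p\ge1$ datasets, which may differ arbitrarily. Dataset $i$ has samples $(x_{i,\alpha},y_{i,\alpha})$, $\alpha=1,\dots,N_i$. The risk of a model $w\in\mathbb R^M$ is
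$$J(w)=\frac1p\sum_{i=1}^pJ_i(w),\qquad J_i(w)=\frac1{N_i}\sum_{\alpha=1}^{N_i}f_{i,\alpha}(w).\tag{1}$$
For a loss $Q$ and a norm ball $\mathcal B_\epsilon$ of radius $\epsilon$, the robust loss $f_{i,\alpha}(w)$ is either of
$$\max_{\delta\in\mathcal B_\epsilon}Q(w;x_{i,\alpha}+\delta,y_{i,\alpha}),\qquad \tau\log\int_{\mathcal B_\epsilon}e^{Q(w;x_{i,\alpha}+\delta,y_{i,\alpha})/\tau}\frac{d\delta}{\operatorname{vol}\mathcal B_\epsilon}.\tag{2}$$
The first corresponds to an *exact* attack. The second corresponds to a *soft* attack, which draws $\delta$ with density proportional to $e^{Q/\tau}$.

A sample gradient $\widehat g$ is obtained by drawing $\alpha$ uniformly, attacking that sample, and evaluating $\nabla_wQ$. Given $\alpha$, its mean is $\nabla f_{i,\alpha}(w)$. We write $|\cdot|$ for the Euclidean norm.

**Assumption 1 (Smoothness and confinement).** There is a compact convex set $\mathcal W$ on which every $\nabla f_{i,\alpha}$ is $L$-Lipschitz, and $\mu L\le1$. At every $w\in\mathcal W$, almost surely $|\widehat g|\le G$ and $w-\mu\widehat g\in\mathcal W$. □

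Confinement holds on a large ball if the loss is a term with bounded gradient plus weight decay. For exact attacks, smoothness holds when $Q$ is smooth and the inner problem is strongly concave [14]. For soft attacks, it holds for every twice continuously differentiable $Q$ and every $\epsilon$, however many maximizers there are. The soft loss tends to the exact one uniformly on $\mathcal W$ as $\tau\to0$. A global guarantee for the soft risk therefore transfers to the exact risk with arbitrarily small error.

Let $J^\star=\min_{\mathcal W}J$. A gradient step stays in $\mathcal W$ and lowers $J$ unless the gradient vanishes, so $J^\star$ is a critical value.

### B. Distributed adversarial training algorithms

There are $K=pm$ agents, arranged in $m$ groups. Each group has one agent per dataset, and $p=1$ is the homogeneous case. Given a symmetric, doubly stochastic matrix $A=[a_{k'k}]$ and initial models in $\mathcal W$, diffusion performs
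$$\phi_{k,n}=w_{k,n-1}-\frac\mu B\sum_{b=1}^B\widehat g^{\,b}_{k,n},\qquad w_{k,n}=\sum_{k'}a_{k'k}\,\phi_{k',n}.\tag{3}$$
Here the $\widehat g^{\,b}_{k,n}$ are conditionally independent sample gradients from the dataset of agent $k$, evaluated at $w_{k,n-1}$. Centralized training is the case $A=\frac1K\mathbb 1\mathbb 1^{\mathsf T}$ with a common initial model. We write $\operatorname{gap}(A)=1-\|A-\frac1K\mathbb 1\mathbb 1^{\mathsf T}\|_{\rm op}$.

Put $\ell=\log K$. Split $\mathbb R$ into consecutive intervals $I_1,\dots,I_m$, each of mass $1/m$ under the standard Gaussian measure $\gamma$. Let $X,X'$ be jointly Gaussian standard variables with correlation $1-\ell^{-2}$, and define
$$A^{\mathsf G}_{jj'}=m\,\mathbb P(X\in I_j,\ X'\in I_{j'}).\tag{4}$$
This discretized Gaussian copula is symmetric and doubly stochastic, with positive entries. Our combination matrix is
$$A=A^{\mathsf G}\otimes\tfrac1p\mathbb 1\mathbb 1^{\mathsf T}.\tag{5}$$
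It depends only on $K$ and $p$.

## III. Global Escape of Multi-Agent Adversarial Training Algorithms

The escaping efficiency of [1] measures the average risk relative to a local minimum. We measure it relative to the global one.

**Definition 1 (Global excess risk).**
$$\mathrm{GR}_n=\frac1K\sum_{k=1}^KJ(w_{k,n})-J^\star.\tag{6}$$

### A. Adversarial training dynamics

In this subsection, in Lemmas 1–5 and in Appendices A–F, we replace each loss $f_{i,\alpha}$ by $\mu(f_{i,\alpha}-J^\star)$. We may then take $\mu=L=1$ and $J^\star=0$. The positive constants $c,C$ may change from line to line. They may depend on the problem, the original $\mu$, and $B$, but not on $K$ or the state. We assume that $K$ is sufficiently large.

Let $\Psi(w)=\frac12|w|^2-J(w)$ and $\psi=\nabla\Psi$. On $\mathcal W$, the function $\Psi$ is convex, and $\psi$ is $2$-Lipschitz with values in $\mathcal W$.

Under (5), the agents in group $j$ share one model $w_{j,n}$ for $n\ge1$. If $\phi_{j,n}$ denotes their average intermediate iterate, then
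$$w_{j,n}=\sum_{j'}A^{\mathsf G}_{jj'}\phi_{j',n},\qquad \phi_{j,n+1}=\psi(w_{j,n})+S_{j,n+1}.\tag{7}$$
Given the past, the noises $S_{j,n+1}$ are independent, centered and bounded.

We identify a family indexed by groups with the step function that takes its $j$th value on $I_j$. For functions of $\xi\in\mathbb R$ with values in $\mathbb R^M$, we use the inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ of $L^2(\gamma)$. We write $\bar f=\int f\,d\gamma$ and $\partial=d/d\xi$. Let $\Pi$ be the projection that averages over each $I_j$. With $\mathsf N$ standard normal, define the Ornstein–Uhlenbeck operator
$$Tf(\xi)=\mathbb E f(\rho\xi+\mathsf N/\ell),\qquad \rho=\sqrt{1-\ell^{-2}},\qquad \kappa=\rho^{-2}-1.\tag{8}$$
It is self-adjoint, with eigenvalues $1,\rho,\rho^2,\dots$ on the Hermite polynomials. On step functions, $A^{\mathsf G}$ acts as $\Pi T^2\Pi$. Hence $0\preceq A^{\mathsf G}\preceq I$, $\operatorname{Tr}A^{\mathsf G}\le\ell^2$ and $\operatorname{gap}(A)\ge\ell^{-2}$.

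The *state* of the network is $u_n=T\phi_n$, for $n\ge1$. It is a Markov chain of smooth $\mathcal W$-valued functions, and the models are $w_n=\Pi Tu_n$. For a state $u$, put
$$F=T\psi(Tu),\qquad g=u-F,\qquad r=\psi(\Pi Tu)-\psi(Tu).\tag{9}$$
By (7), the next state is exactly
$$u^+=F+TS+Tr.\tag{10}$$

We follow two scalar quantities. The first is the energy
$$\mathcal E(u)=\tfrac12\|u\|^2-\int\Psi(Tu)\,d\gamma=\int J(Tu)\,d\gamma+\tfrac12\big(\|u\|^2-\|Tu\|^2\big)\ge0.\tag{11}$$
The second is
$$q(u)=\int\xi\Big(\tfrac12|u|^2-\rho^{-1}\Psi(Tu)\Big)d\gamma.\tag{12}$$
We also set
$$D=\|g\|+\|u-\bar u\|,\qquad D_1=\|\Pi T\partial F\|.$$
A small $D$ means that the agents nearly agree on a nearly stationary model.

### B. Assumptions and Lemmas

**Assumption 2 (Nondegenerate noise).** For some $\sigma>0$, the covariance of $\widehat g$ is at least $\sigma^2I$ for every dataset and every $w\in\mathcal W$. □

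**Assumption 3 (Łojasiewicz condition).** The set $\mathcal V$ of critical values of $J$ on $\mathcal W$ is finite. For some $\theta\in[\frac12,1)$,
$$\operatorname{dist}(J(w),\mathcal V)^\theta\le C|\nabla J(w)|,\qquad w\in\mathcal W.\tag{13}$$

This holds with $\theta=\frac12$ if $J$ is $C^2$ with nondegenerate critical points. By the gradient inequality of [15] and compactness, it holds with some $\theta<1$ whenever $J$ is analytic near $\mathcal W$.

A *reweighted risk* $J^\nu=\frac1p\sum_iJ_i^\nu$ is obtained from (1) by replacing the uniform weights in each dataset by arbitrary probability weights.

**Assumption 4 (Escape is possible).** For every critical point $z_0\in\mathcal W$ with $J(z_0)>J^\star$, some finite sequence of steps
$$z_t=z_{t-1}-\mu\nabla J^{\nu_t}(z_{t-1})\tag{14}$$
ends at a point of lower risk than $z_0$. □

Under exact attacks, every centralized update has the form (14). If Assumption 4 fails at $z_0$, centralized training started there can therefore never improve, whatever the batch size. The algorithm does not need to know the sequence.

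For an example, take $p=M=1$, $Q(w;x)=(w^2-1)^2+x(w+3)$, samples $x=\pm4$, and exact attacks with $\epsilon=\frac12$. With $\mathcal W=[-2,2]$ and $\mu\le1/44$, all four assumptions hold with $\theta=\frac12$. The risk is a double well with a spurious minimum.

**Lemma 1 (Smoothing and gradient noise).** For bounded measurable $f:\mathbb R\to\mathbb R^M$,
$$\max\{\ell^{-2}\|f-\bar f\|^2,\ \|f-Tf\|^2\}\le\|f\|^2-\|Tf\|^2\le\|f-\bar f\|^2,\tag{15}$$
$$\|\partial Tf\|_\infty\le\ell\|f\|_\infty,\qquad\|\partial Tf\|\le\ell\|f-\bar f\|,\tag{16}$$
$$\rho^{-1}T(\xi f)=\xi Tf+\kappa\,\partial Tf,\qquad \partial Tf=\rho T\partial f\ \text{ if } f \text{ is Lipschitz},\tag{17}$$
$$\|(I-\Pi)Tf\|_{L^1(\gamma)}\le\frac{C\ell^2}K\|f\|_\infty,\qquad\|(I-\Pi)Tf\|^2\le\frac{C\ell^2}K\|f\|_\infty^2,\tag{18}$$
$$\int|\xi|\,|f|^2d\gamma\le\ell\|f\|^2+\frac1K\|f\|^2_\infty.\tag{19}$$
If the values of a step function $S$ are independent, centered and bounded by a constant, then for $0\le\lambda\le cK$,
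$$\mathbb E\|TS\|^2\le C\ell^2/K,\qquad\mathbb E e^{\lambda\|TS\|^2}\le e^{C\lambda\ell^2/K}.\tag{20}$$

*Proof.* See Appendix A.

**Lemma 2 (Energy and disagreement).** Under Assumption 1, at every state,
$$\mathcal E(u^+)\le\mathcal E(u)-\tfrac12\|g\|^2+\|TS\|^2+C\ell^2/K,\tag{21}$$
$$\mathrm{GR}\le\mathcal E+C\ell^2/K,\tag{22}$$
$$|\nabla J(\bar u)|\le D,\qquad|\mathcal E-J(\bar u)|\le D^2,\qquad D^2\le C\ell^2\mathcal E,\tag{23}$$
$$D_1\le\|\partial F\|\le2\ell D,\qquad D\le2D_1+4\|g\|+C\ell^2/\sqrt K.\tag{24}$$

*Proof.* See Appendix B.

Inequality (21) does not prevent the network from settling with different agents in different basins. The next lemma supplies the instability that rules this out. Up to errors that (21) can absorb, each iteration multiplies $q$ by $\rho^{-2}>1$, whatever the risk.

**Lemma 3 (An unstable coordinate).** Under Assumption 1, with $Z=-\kappa\langle\Pi T\partial F,S\rangle$,
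$$|q(u)|\le C\ell D^2+C/K,\tag{25}$$
$$|q(u^+)-\rho^{-2}q(u)-Z|\le C\ell\big(\|g\|^2+\|TS\|^2+\ell^2/K\big).\tag{26}$$

*Proof.* See Appendix C.

For $0<\beta\le\ell^{-4}$, define $V_\beta=\mathcal E-\beta|q|$. By (23) and (25),
$$\tfrac12\mathcal E-1/K\le V_\beta\le\mathcal E.\tag{27}$$

**Lemma 4 (Descent away from agreement).** Let Assumptions 1 and 2 hold, and let $0<\beta\le\ell^{-4}$ and $\lambda>0$. At every state where
$$\beta D\ge\ell^7/\sqrt K\qquad\text{and}\qquad\lambda\beta D\le\sqrt K/\ell^2,\tag{28}$$
we have
$$\mathbb E\big[e^{\lambda(V_\beta(u^+)-V_\beta(u))}\,\big|\,u\big]\le e^{-\lambda/K}.\tag{29}$$
The first condition in (28) alone implies $\mathbb E[V_\beta(u^+)\mid u]\le V_\beta(u)-1/K$.

*Proof.* See Appendix D.

Write $V$ for $V_\beta$ with $\beta=\ell^{-4}$, and set
$$\eta=\ell^{11}K^{-1/2},\qquad\omega=\ell^{23}K^{-1/(2\theta)}.\tag{30}$$
Call a state *quiet* if $D\le\eta$. By Lemma 4, $V$ decreases in expectation at all other states. At a quiet state, (13), (23) and (25) give a unique $v\in\mathcal V$ such that
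$$|J(\bar u)-v|,\ \ |\mathcal E-v|,\ \ |V-v|\ \le\ C\eta^{1/\theta}\le\omega.\tag{31}$$
We call $v$ the *level* of the state. To push the energy below that level, it suffices that about $\ell\omega K$ agents at one end of the network draw unusual samples.

**Lemma 5 (Nucleation).** Under Assumptions 1–4, there is a constant $n_0$ with the following property. From any quiet state of level $v>0$, the chain reaches $\{\mathcal E\le v-2\omega\}$ within $n_0$ iterations with probability at least $e^{-C\ell\omega K}$.

*Proof.* See Appendix E.

### C. Escape times of the algorithms

We now return to the original scale of the risk.

**Theorem 1 (Global convergence of diffusion).** Fix $B\ge1$, and fix $\mu$ and a problem that satisfy Assumptions 1–4. Run (3) with the matrix (5), and let
$$n_K=\exp\!\big(K^{1-\frac1{2\theta}}\log^{26}K\big).\tag{32}$$
There are $h_0>0$ and $K_0$ such that, for all $K=pm\ge K_0$, all initial models in $\mathcal W$, all $n\ge n_K$ and all $0<h\le h_0$,
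$$\mathbb P(\mathrm{GR}_n>h)\le n_K\exp\!\Big(-\frac{Kh^{\theta+1/2}}{\log^{13}K}\Big).\tag{33}$$
In particular, if $\theta=\frac12$, then
$$\mathbb E\,\mathrm{GR}_n\le\frac{\log^{40}K}{K}\qquad\text{for every }n\ge\exp(\log^{26}K).\tag{34}$$

*Proof.* See Appendix F.

For every $\theta<1$ we have $\log n_K=o(\sqrt K)$. For fixed $h$, the bound (33) is eventually below $\exp(-K/\log^{14}K)$. By a union bound, with probability tending to one, the network stays within $h$ of the global minimum throughout $\exp(K/\log^{15}K)$ further iterations.

**Theorem 2 (Trapping of centralized and well-connected training).** Let Assumptions 1 and 3 hold. Let $w^\star$ be a strict local minimizer with $\Delta=J(w^\star)-J^\star>0$, and start all agents at $w^\star$. There is $c_0>0$, independent of $K$, $B$, $\mu$ and $A$, such that $\mu\le c_0\operatorname{gap}(A)$ implies
$$\mathbb P\Big(\min_{t\le n}\mathrm{GR}_t<\Delta/2\Big)\le2Mn\,e^{-c_0KB}.\tag{35}$$
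This includes centralized training, where $\operatorname{gap}(A)=1$.

*Proof.* See Appendix G.

Thus, for fixed $\mu\le c_0$ and every $n$ between $n_K$ and $e^{c_0KB/2}$, diffusion is nearly optimal with high probability while centralized training is still trapped. Both use $KB$ samples per iteration.

Choosing a smaller centralized batch does not close the gap. Suppose that $\theta=\frac12$ and that the global minimizer $w^o$ is unique and nondegenerate, so that $J(w)-J^\star\ge c|w-w^o|^2$. If $KB\ge C\log n$, then (35) gives $\mathbb E\,\mathrm{GR}_n\ge\Delta/4$. Otherwise, the variance of the last update gives $\mathbb E\,\mathrm{GR}_n\ge c\mu^2\sigma^2/(KB)\ge c/\log n$. To reach expected excess risk $h$, centralized training therefore needs $e^{c/h}$ iterations for every constant batch size. By (34), diffusion with a suitable $K$ needs only $\exp(O(\log^{26}(1/h)))$ iterations and gradient evaluations.

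We finally turn to flatness. Let $A_0$ be a positive definite, doubly stochastic matrix of a connected graph on the $p$ datasets. Replace (5) by $A=A^{\mathsf G}\otimes A_0$, so that each group is a copy of this base network. Put $\mathcal A_0=A_0\otimes I_M$. For $W=\operatorname{col}\{w_i\}\in\mathcal A_0\mathcal W^p$, define
$$\mathcal F_\mu(W)=\frac1p\sum_{i=1}^pJ_i(w_i)+\frac1{2\mu p}W^{\mathsf T}(\mathcal A_0^{-1}-I)W.\tag{36}$$
Also put $d(w)=\operatorname{col}\{\nabla J_i(w)-\nabla J(w)\}$ and $\mathcal R=(\mathcal A_0^{-1}-I)^\dagger$.

**Theorem 3 (Selection among global minimizers).** Let Assumptions 1 and 2 hold.

(a) Suppose that Assumptions 3 and 4 hold for $\mathcal F_\mu$ on $\mathcal A_0\mathcal W^p$, with (14) replaced by $W\mapsto\mathcal A_0(W-\mu\operatorname{col}\{\nabla J_i^\nu(w_i)\})$. Let $W_{j,n}$ collect the models of group $j$. Then Theorem 1 holds for $A^{\mathsf G}\otimes A_0$, with $\mathrm{GR}_n$ replaced by $\frac1m\sum_j\mathcal F_\mu(W_{j,n})-\min\mathcal F_\mu$.

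(b) Suppose that $J$ is $C^2$ and that its set $\mathcal M$ of global minimizers lies in the interior of $\mathcal W$. As $\mu\to0$, every limit point of minimizers of $\mathcal F_\mu$ has the form $\mathbb 1\otimes w^o$, where $w^o$ maximizes $d(w)^{\mathsf T}\mathcal Rd(w)$ over $\mathcal M$. If $d$ is constant, then $w^o$ minimizes over $\mathcal M$ the sharpness
$$\frac1{2p}(\mathcal Rd)^{\mathsf T}\big(I\otimes\nabla^2J(w)\big)(\mathcal Rd).\tag{37}$$

*Proof.* See Appendix H.

Expression (37) is the limit as $n\to\infty$ of the term $f_{dif}(n)$ in [1, Theorem 1], computed for the base network. That local quantity therefore governs a global choice when $d$ is constant. In general the heterogeneity criterion comes first. Since $d$ can be varied without changing $J$, it can favor the sharper minimizer.

### D. Discussion

Several ingredients have earlier sources. The reading of decentralized gradient methods as descent on a penalized risk is standard [16]. Noise-induced transitions of coupled bistable units were studied in [17]. The idea that a small seed can pull a chain of copies to the global minimum of a potential comes from spatial coupling in coding theory [18]. In particular, (11) is analogous to the coupled potential of Yedla et al. [19], [20], who test it by shifting the profile. Their recursions are monotone and have an imposed boundary value, and neither feature is available here. The use of the spatial derivative as an unstable direction goes back to Casten and Holland [21] and Matano [22], and to Jimbo [23] under curvature conditions. Theorem 2 is an elementary concentration argument, in line with the sharper single-learner estimates of [10].

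The new steps are the choice (4), the recursion (26) for the nonlinear discrete-time dynamics, and the function $\mathcal E-\beta|q|$. Together they turn ordinary sampling noise into steady descent at every state with appreciable disagreement.

The results have four limits.

- The threshold $K_0$ is very large and may grow rapidly with the dimension and the problem. The logarithmic powers are not optimized, and no practical speedup is claimed.
- The graph is dense, and Theorem 1 does not cover rings, grids or the consensus strategy. Density is unavoidable for (34) at a unique nondegenerate minimizer, because an agent that averages over $\deg_k$ neighbors has variance at least $\mu^2\sigma^2/(B\deg_k)$.
- Nonsmooth exact risks are covered only through soft attacks. Assumption 2 also excludes interpolation, where the gradient noise vanishes.
- The guarantees concern the robust training risk and not test accuracy.

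## IV. Conclusion

Adding agents to centralized training reduces its noise and makes spurious minima exponentially more stable. Diffusion with the Gaussian combination matrix obtains the same noise reduction, up to logarithmic factors, and still leaves those minima. For risks with nondegenerate critical points, it reaches the global minimum in quasi-polynomial time and holds it for nearly exponential time. It remains open whether polynomial time is possible, and what survives on graphs of bounded degree.

## References

[1] Y. Cao, K. Yuan, and A. H. Sayed, "On the escaping efficiency of distributed adversarial training algorithms," arXiv:2509.11337, 2025.

[2] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu, "Towards deep learning models resistant to adversarial attacks," in *Proc. ICLR*, 2018.

[3] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Found. Trends Mach. Learn.*, vol. 7, 2014.

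[4] X. Lian et al., "Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent," arXiv:1705.09056, 2017.

[5] S. Vlaski and A. H. Sayed, "Distributed learning in non-convex environments, Part II: Polynomial escape from saddle-points," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[6] T. Zhu, F. He, K. Chen, M. Song, and D. Tao, "Decentralized SGD and average-direction SAM are asymptotically equivalent," in *Proc. ICML*, 2023.

[7] Z. Wang and M. Johansson, "Decentralized SGD with controlled disagreement finds flatter minima," arXiv:2602.02899, 2026.

[8] Y. Cao, Z. Wu, K. Yuan, and A. H. Sayed, "On the trade-off between flatness and optimization in distributed learning," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 47, 2025.

[9] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "What is the long-run distribution of stochastic gradient descent? A large deviations analysis," arXiv:2406.09241, 2024.

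[10] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "The global convergence time of stochastic gradient descent in non-convex landscapes: Sharp estimates via large deviations," arXiv:2503.16398, 2025.

[11] B. Swenson, S. Kar, H. V. Poor, J. M. F. Moura, and A. Jaech, "Distributed gradient methods for nonconvex optimization: Local and global convergence guarantees," arXiv:2003.10309, 2020.

[12] G. Ozgul, D. Herman, J. L. Kim, S. H. Sureshbabu, and S. Chakrabarti, "Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions," arXiv:2611.12769, 2026.

[13] J. Dong and X. T. Tong, "Replica exchange for non-convex optimization," *J. Mach. Learn. Res.*, vol. 22, 2021.

[14] A. Sinha, H. Namkoong, R. Volpi, and J. Duchi, "Certifying some distributional robustness with principled adversarial training," in *Proc. ICLR*, 2018.

[15] S. Łojasiewicz, "Une propriété topologique des sous-ensembles analytiques réels," in *Les Équations aux Dérivées Partielles*, CNRS, 1963.

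[16] K. Yuan, Q. Ling, and W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optim.*, vol. 26, 2016.

[17] N. Berglund, B. Fernandez, and B. Gentz, "Metastability in interacting nonlinear stochastic differential equations I, II," *Nonlinearity*, vol. 20, 2007.

[18] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[19] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," arXiv:1309.7910, 2013.

[20] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of threshold saturation for coupled vector recursions," arXiv:1208.4080, 2012.

[21] R. G. Casten and C. J. Holland, "Instability results for reaction diffusion equations with Neumann boundary conditions," *J. Differential Equations*, vol. 27, 1978.

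[22] H. Matano, "Asymptotic behavior and stability of solutions of semilinear diffusion equations," *Publ. RIMS*, vol. 15, 1979.

[23] S. Jimbo, "On a semilinear diffusion equation on a Riemannian manifold and its stable equilibrium solutions," *Proc. Japan Acad. Ser. A*, vol. 60, 1984.

[24] D. Hsu, S. M. Kakade, and T. Zhang, "A tail inequality for quadratic forms of subgaussian random vectors," *Electron. Commun. Probab.*, vol. 17, 2012.

[25] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Proof for Lemma 1

Inequality (15) follows from the eigenvalues of $T$.

Differentiating the Gaussian kernel gives
$$\partial Tf(\xi)=\rho\ell\,\mathbb E[\mathsf N f(\rho\xi+\mathsf N/\ell)].$$
The right side is unchanged if $f$ is replaced by $f-\bar f$, so Cauchy–Schwarz gives (16). Substituting the same formula into
$$T(\xi f)=\rho\xi Tf+\ell^{-1}\mathbb E[\mathsf Nf(\rho\xi+\mathsf N/\ell)]$$
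gives the first identity in (17), since $\kappa=(\rho\ell)^{-2}$. The second follows by differentiating (8).

The bounded intervals $I_2,\dots,I_{m-1}$ lie in $[-\sqrt{2\ell},\sqrt{2\ell}]$. By (16), the oscillations of $Tf$ over them sum to at most $2\ell\sqrt{2\ell}\,\|f\|_\infty$. The oscillation on each of $I_1$ and $I_m$ is at most $2\|f\|_\infty$. Every interval has mass $p/K$, which proves the first bound in (18). The second follows because $|(I-\Pi)Tf|\le2\|f\|_\infty$.

For (19), split the integral at $|\xi|=\ell$ and use $\int_{|\xi|>\ell}|\xi|\,d\gamma\le e^{-\ell^2/2}\le1/K$.

For (20), we use Gaussian linearization, as in [24]. Regard $S$ as a vector in $\mathbb R^{mM}$ and put $\mathcal A=A^{\mathsf G}\otimes I_M$, so that $\|TS\|^2=S^{\mathsf T}\mathcal AS/m$. Hoeffding's lemma gives $\mathbb Ee^{b^{\mathsf T}S}\le e^{C|b|^2}$ for every vector $b$. With an independent standard Gaussian vector $\mathsf N$,
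$$\mathbb Ee^{\lambda\|TS\|^2}=\mathbb Ee^{\sqrt{2\lambda/m}\,\mathsf N^{\mathsf T}\mathcal A^{1/2}S}\le\det\Big(I-\frac{C\lambda}m\mathcal A\Big)^{-1/2}\le e^{C\lambda\ell^2/K}.$$
The last step uses $0\preceq\mathcal A\preceq I$, $\operatorname{Tr}\mathcal A\le M\ell^2$ and $\lambda\le cK$. Jensen's inequality gives the bound on the mean. ∎

## Appendix B. Proof for Lemma 2

By convexity of $\Psi$, every $\mathcal W$-valued $u'$ satisfies
$$\mathcal E(u')\le\tfrac12\|u'\|^2-\int\Psi(Tu)\,d\gamma-\langle F,u'-u\rangle=\mathcal E(u)-\tfrac12\|g\|^2+\tfrac12\|u'-F\|^2.\tag{38}$$
Since $\psi$ is $2$-Lipschitz, (18) gives
$$\|r\|_{L^1(\gamma)}+\|r\|^2\le C\ell^2/K.\tag{39}$$
Taking $u'=u^+$ in (38) and using (10) proves (21).

For (22), expand $J(Tu)$ around $\Pi Tu$. The linear term integrates to zero on each $I_j$. Hence
$$\mathrm{GR}=\int J(\Pi Tu)\,d\gamma\le\int J(Tu)\,d\gamma+\tfrac12\|(I-\Pi)Tu\|^2,$$
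and (11) and (18) give the claim.

Since $T$ preserves means, $\bar g=\int\nabla J(Tu)\,d\gamma$. Thus $|\nabla J(\bar u)|\le\|g\|+\|Tu-\bar u\|\le D$. Expansion around $\bar u$ gives $|\int J(Tu)\,d\gamma-J(\bar u)|\le D^2/2$. By (15), the other term in (11) lies in $[0,D^2/2]$. Taking $u'=F$ in (38) gives $\|g\|^2\le2\mathcal E$, while (11) and (15) give $\|u-\bar u\|^2\le2\ell^2\mathcal E$. This proves (23).

The distance from $\psi(Tu)$ to its mean is at most $\|\psi(Tu)-\psi(\bar u)\|\le2\|Tu-\bar u\|$. Therefore $\|F-\bar F\|\le2\|Tu-\bar u\|$, and (16) gives $D_1\le\|\partial F\|\le2\ell D$. Since $u=F+g$,
$$D\le2\|Tu-\bar u\|+2\|g\|.$$
The Gaussian Poincaré inequality $\|f-\bar f\|\le\|\partial f\|$ and (17) give
$$\|Tu-\bar u\|\le\|TF-\bar F\|+\|g\|\le\|T\partial F\|+\|g\|.$$
Finally, $\|\partial F\|_\infty\le C\ell$, so (18) gives $\|T\partial F\|\le D_1+C\ell^2/\sqrt K$. This proves (24). ∎

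## Appendix C. Proof for Lemma 3

The functions $u$, $F$ and $g$ are bounded by a constant and have bounded derivatives. Gaussian integration by parts, $\int\xi f\,d\gamma=\int\partial f\,d\gamma$, together with (17), gives
$$q=\langle u,\partial u\rangle-\langle\psi(Tu),T\partial u\rangle=\langle g,\partial u\rangle=\langle g,\partial F\rangle+\tfrac12\int\xi|g|^2d\gamma.\tag{40}$$
Now (25) follows from (19) and (24).

Put $e=u^+-u=TS+Tr-g$. This function is bounded by a constant, and by (39),
$$\|e\|^2\le C\big(\|g\|^2+\|TS\|^2+\ell^2/K\big).$$
Expanding (12) to first order gives
$$q(u^+)-q(u)=\big\langle\xi u-\rho^{-1}T(\xi\psi(Tu)),\,e\big\rangle+R,\qquad|R|\le C\int|\xi|\big(|e|^2+|Te|^2\big)d\gamma.$$
By (17), the first argument of the inner product equals $\xi g-\kappa\,\partial F$. Moreover, by (40),
$$-\kappa\langle\partial F,e\rangle=\kappa q-\frac\kappa2\int\xi|g|^2d\gamma+Z-\kappa\langle T\partial F,r\rangle,$$
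where we used $\Pi S=S$. Since $1+\kappa=\rho^{-2}$,
$$q(u^+)-\rho^{-2}q(u)-Z=R+\langle\xi g,e\rangle-\frac\kappa2\int\xi|g|^2d\gamma-\kappa\langle T\partial F,r\rangle.$$
By (19), the first three terms have total magnitude at most $C\ell(\|g\|^2+\|e\|^2)+C/K$. The last has magnitude at most $\kappa\|\partial F\|_\infty\|r\|_{L^1(\gamma)}\le C\ell/K$. This proves (26). ∎

## Appendix D. Proof for Lemma 4

All expectations are conditional on $u$. With $\operatorname{sgn}0=1$, we have both
$$|\rho^{-2}q+Z|\ge\rho^{-2}|q|+\operatorname{sgn}(q)Z\qquad\text{and}\qquad|\rho^{-2}q+Z|\ge|Z|-\rho^{-2}|q|.$$
Combine them with weights $1-t$ and $t$, where $t=1/(2\ell^2)$. Since $(1-2t)\rho^{-2}=1$,
$$|\rho^{-2}q+Z|-|q|\ge Y:=(1-t)\operatorname{sgn}(q)Z+t|Z|.$$
Together with (21), (26) and $\beta\le\ell^{-4}$, this gives the pathwise bound
$$V_\beta(u^+)-V_\beta(u)\le-\tfrac14\|g\|^2+2\|TS\|^2+C\ell^2/K-\beta Y.\tag{41}$$

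Let $b_j$ be the value of $\Pi T\partial F$ on $I_j$. Then $Z=-\frac\kappa m\sum_jb_j^{\mathsf T}S_j$ and $\frac1m\sum_j|b_j|^2=D_1^2$. Put $\varsigma=\kappa D_1/\sqrt K$. By Hoeffding's lemma, $Z$ has sub-Gaussian norm at most $C\varsigma$, so $\mathbb EZ^4\le C\varsigma^4$. By Assumption 2, $\mathbb EZ^2\ge c\varsigma^2$. Hölder's inequality $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$ now yields
$$\mathbb EY=t\,\mathbb E|Z|\ge c\varsigma/\ell^2.$$

Since $|Y|\le|Z|$, the variable $Y-\mathbb EY$ also has sub-Gaussian norm at most $C\varsigma$ [25, Proposition 2.5.2 and Lemma 2.6.8]. Hence
$$\log\mathbb Ee^{-2\lambda\beta Y}\le-c\lambda\beta\varsigma/\ell^2+C(\lambda\beta\varsigma)^2.$$
By (24) and (28), $\lambda\beta\varsigma\le C\ell^{-3}$. The second term is therefore at most half the magnitude of the first.

The two conditions in (28) imply $\lambda\le K/\ell^9$, so (20) applies with $4\lambda$. Apply Cauchy–Schwarz to the two random terms in (41), and use $\kappa\ge\ell^{-2}$:
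$$\frac1\lambda\log\mathbb Ee^{\lambda(V_\beta(u^+)-V_\beta(u))}\le-\tfrac14\|g\|^2+\frac{C\ell^2}K-\frac{c\beta D_1}{\ell^4\sqrt K}.$$
Insert $D_1\ge D/2-2\|g\|-C\ell^2/\sqrt K$ from (24). The resulting term linear in $\|g\|$ is at most $\frac14\|g\|^2+1/K$. The right side is thus at most
$$\frac{C\ell^2}K-\frac{c\beta D}{\ell^4\sqrt K}\le\frac{C\ell^2-c\ell^3}K\le-\frac1K.$$
This proves (29). For the last assertion, choose $\lambda$ small enough for (28) and apply Jensen's inequality. ∎

## Appendix E. Proof for Lemma 5

*Step 1: a uniform escape sequence.* The critical points in $\mathcal W$ with positive risk form a compact set. The steps (14) depend continuously on their starting point. A finite cover therefore gives constants $n_0$ and $\Delta_0>0$, and a neighborhood of this set in $\mathcal W$, such that from each of its points some sequence of at most $n_0$ steps lowers $J$ by at least $\Delta_0$.

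Let $u_0$ be the given quiet state and put $z_0=\bar u_0$. We have $|\nabla J(z_0)|\le\eta$ and $|J(z_0)-v|\le\omega$, and both $\eta$ and $\omega$ tend to zero. For large $K$, the point $z_0$ therefore lies in the neighborhood. Fix a sequence $z_0,\dots,z_{t_0}$, with weights $\nu_1,\dots,\nu_{t_0}$, such that $t_0\le n_0$ and $J(z_{t_0})\le J(z_0)-\Delta_0$.

*Step 2: a region with a small boundary.* Let $N=\lceil\ell\omega m\rceil$ and $\chi=N/m$. Then $\chi\to0$ and $\chi\ge\ell\omega\ge\ell^2\eta^2$. The first $N$ intervals form a half-line $\Omega=(-\infty,\xi_0]$ of mass $\chi$, with $-\sqrt{2\ell}\le\xi_0<0$.

Write $X'=\rho^2X+\sqrt{1-\rho^4}\,\mathsf N$, with $X$ and $\mathsf N$ independent standard normals. Given $\mathsf N$, the event $\{X\le\xi_0<X'\}$ confines $X$ to an interval that ends at $\xi_0$ and has length at most $\kappa|\xi_0|+C|\mathsf N|/\ell$. On that interval the Gaussian density is at most its value at $\xi_0$. By the Mills ratio bound, this value is at most $(1+|\xi_0|)\chi$. Hence
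$$\|1_\Omega\|^2-\|T1_\Omega\|^2=\mathbb P(X\le\xi_0<X')\le C\chi/\sqrt\ell.$$
Put $\varrho=\sqrt\chi\,\ell^{-1/4}$ and $u_t^\circ=z_t1_\Omega+z_01_{\Omega^c}$. By (15),
$$\|u_t^\circ-Tu_t^\circ\|^2\le\|u_t^\circ\|^2-\|Tu_t^\circ\|^2\le C\varrho^2.\tag{42}$$

*Step 3: a change of sampling law.* Under a new law $\mathbb P'$, the agents of the first $N$ groups draw their sample indices with weights $\nu_t$ at step $t\le t_0$. All else is unchanged. The likelihood ratio satisfies
$$\frac{d\mathbb P'}{d\mathbb P}\le\big(\max_iN_i\big)^{n_0pBN}\le e^{CN}.\tag{43}$$
Let $\psi_t$ act as $w\mapsto w-\nabla J^{\nu_t}(w)$ on $\Omega$ and as $\psi$ on $\Omega^c$. Under $\mathbb P'$,
$$u_t=T\psi_t(\Pi Tu_{t-1})+TS_t,$$
and (20) applies conditionally to $S_t$.

The map $\psi_t$ is $2$-Lipschitz. Also $\Pi u^\circ_{t-1}=u^\circ_{t-1}$ and $\|\psi_t(u^\circ_{t-1})-u_t^\circ\|\le|\nabla J(z_0)|\le\eta$. With (42), this gives
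$$\|u_t-u_t^\circ\|\le2\|u_{t-1}-u_{t-1}^\circ\|+C\varrho+\eta+\|TS_t\|.$$
Here $\|u_0-u_0^\circ\|\le\eta\le\varrho$ and $\mathbb E'\|TS_t\|\le C\ell/\sqrt K\le\varrho$. Since $t_0\le n_0$, Markov's inequality shows that $\|u_{t_0}-u^\circ_{t_0}\|\le C\varrho$ with $\mathbb P'$-probability at least $\frac12$. By (43), this event has $\mathbb P$-probability at least $\frac12e^{-CN}\ge e^{-C\ell\omega K}$.

*Step 4: the energy.* On this event, $\|Tu_{t_0}-u^\circ_{t_0}\|\le C\varrho$. Since $\|\nabla J(u^\circ_{t_0})\|\le C\sqrt\chi$,
$$\int J(Tu_{t_0})\,d\gamma\le J(z_0)-\Delta_0\chi+C\sqrt\chi\,\varrho+C\varrho^2.$$
The expression $(\|f\|^2-\|Tf\|^2)^{1/2}$ is a seminorm bounded by $\|f\|$. By (42), the second term in (11) is therefore at most $C\varrho^2$. Using (31) and $\chi\ge\ell\omega$, we conclude that
$$\mathcal E(u_{t_0})\le v+\omega-\chi\big(\Delta_0-C\ell^{-1/4}\big)\le v-2\omega.\qquad∎$$

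## Appendix F. Proof for Theorem 1

*Step 1: reaching a lower level.* Start the chain from any state $u_0$, and let $n^\ast$ be its first quiet time. By Lemma 4,
$$V(u_{n\wedge n^\ast})+\frac{n\wedge n^\ast}K$$
is a supermartingale. By (27), $|V|\le C$. Hence $\mathbb En^\ast\le CK$, $\mathbb P(n^\ast>K^3)\le C/K^2$, and $\mathbb EV(u_{n^\ast})\le V(u_0)$.

Suppose that $\mathcal E(u_0)\le v-2\omega$ for some positive $v\in\mathcal V$. Let $\pi$ be the probability that the level at time $n^\ast$ is below $v$. By (31),
$$v-2\omega\ge\mathbb EV(u_{n^\ast})\ge(1-\pi)(v-\omega)-\pi\omega=v-\omega-\pi v.$$
So $\pi\ge\omega/v\ge2/K$. With probability at least $1/K$, a quiet state of lower level is thus reached within $K^3$ iterations.

Alternate this argument with Lemma 5, at most $|\mathcal V|$ times, using the strong Markov property. A quiet state of level zero has $\mathcal E\le\omega$. Therefore, from every state,
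$$\mathbb P\big(\mathcal E(u_n)\le\omega\text{ for some }n\le K^4\big)\ge e^{-\Lambda},\qquad\Lambda=\ell^{25}K^{1-\frac1{2\theta}}.\tag{44}$$

*Step 2: staying low.* Let $H_0$ be the smaller of $1$ and half the least positive critical value, with $H_0=1$ if there is none. For $\ell\omega\le H\le H_0$, choose
$$\beta=\frac{\ell^8}{\sqrt K\,H^\theta}\le\ell^{-4},\qquad\lambda=\frac{KH^{\theta-1/2}}{\ell^{12}}\le\frac K{\ell^{12}}.$$

Suppose first that $H/8\le\mathcal E\le H$. Since $D$ is bounded, (13) and (23) give
$$H/8\le\operatorname{dist}(\mathcal E,\mathcal V)\le D^2+CD^{1/\theta}\le CD^{1/\theta}.$$
With the last bound in (23), this shows that $cH^\theta\le D\le C\ell\sqrt H$. Both conditions in (28) follow, and so (29) holds.

If instead $\mathcal E<H/8$, then (20), (21) and $V_\beta\le\mathcal E$ give $\mathbb E[e^{\lambda V_\beta(u^+)}\mid u]\le e^{\lambda H/4}$. In both cases,
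$$\mathbb E[e^{\lambda V_\beta(u^+)}\mid u]\le e^{\lambda V_\beta(u)}+e^{\lambda H/4}.$$

Start from a state with $\mathcal E\le\omega$, and let $n_H$ be the first time at which $\mathcal E>H$. Iterating the last inequality gives $\mathbb Ee^{\lambda V_\beta(u_{n\wedge n_H})}\le(n+1)e^{\lambda H/4}$. At time $n_H$, (27) gives $V_\beta\ge3H/8$. Hence
$$\mathbb P(n_H\le n)\le(n+1)e^{-\lambda H/8}.\tag{45}$$

*Step 3: conclusion.* Let $n_1=K^4\lceil Ke^\Lambda\rceil$, so that $n_1+2\le n_K$. Fix $n\ge n_K$. Apply (44) to consecutive blocks of length $K^4$. Except with probability $e^{-K}$, the chain visits $\{\mathcal E\le\omega\}$ between times $n-n_1$ and $n$. Applying (45) from the first such visit gives
$$\mathbb P(\mathcal E(u_n)>H)\le e^{-K}+(n_1+1)e^{-\lambda H/8}\le n_K\exp\Big(-\frac{KH^{\theta+1/2}}{8\ell^{12}}\Big).$$

Return to the original scale. Take $H=\mu h/2$ and $h_0=\min\{1,2H_0/\mu\}$. If $H\ge\ell\omega$, then (22) shows that $\mathrm{GR}_n>h$ implies $\mathcal E(u_n)>H$. This gives (33), with the constants absorbed by one factor of $\ell$. If $H<\ell\omega$, then
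$$Kh^{\theta+1/2}/\ell^{13}\le Kh/\ell^{13}\le C\ell^{11}K^{1-\frac1{2\theta}}\le\log n_K,$$
so the right side of (33) is at least one.

For $\theta=\frac12$, take $h=2\ell^{39}/K$. Since $\mathrm{GR}_n$ is bounded, $\mathbb E\,\mathrm{GR}_n\le h+Ce^{-\ell^{26}}$, which gives (34). ∎

## Appendix G. Proof for Theorem 2

Let $\bar w_n$ be the average model, and let $\delta_n^2=\frac1K\sum_k|w_{k,n}-\bar w_n|^2$. By (3), $\delta_n\le(1-\operatorname{gap}(A))(\delta_{n-1}+\mu G)$. Since $\delta_0=0$,
$$\delta_n\le\mu G/\operatorname{gap}(A)\le c_0G.$$
The average satisfies $\bar w_{n+1}=\bar w_n-\mu(\nabla J(\bar w_n)+e_n)$. Here $e_n$ is the sum of a bias of size at most $L\delta_n$ and an average of $KB$ conditionally independent, centered, bounded vectors. Since $\mu L\le1$,
$$J(\bar w_{n+1})\le J(\bar w_n)-\tfrac\mu2|\nabla J(\bar w_n)|^2+\tfrac\mu2|e_n|^2.\tag{46}$$

Choose $R>0$ such that $J(w)>J(w^\star)$ for all $w\in\mathcal W$ with $0<|w-w^\star|\le2R$. Then choose $b>0$ so small that $(J(w^\star),J(w^\star)+2b]$ contains no critical value and the set
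$$\mathcal U=\{w\in\mathcal W:\ |w-w^\star|\le2R,\ J(w)\le J(w^\star)+2b\}$$
lies within distance $R$ of $w^\star$. By compactness, there is $g_0\in(0,\sqrt{2Lb}]$ such that $|\nabla J|\ge g_0$ on the part of $\mathcal U$ where $J\ge J(w^\star)+b$. Take $c_0$ so small that
$$c_0G\le R,\qquad Lc_0G\le g_0/2,\qquad L(c_0G)^2\le\Delta.$$

Suppose that $\bar w_n\in\mathcal U$ and $|e_n|\le g_0$. The next step has length at most $\mu G\le R$. By (46), it does not raise $J$ if $J(\bar w_n)\ge J(w^\star)+b$, and otherwise raises $J$ by at most $b$. Thus $\bar w_{n+1}\in\mathcal U$.

Hoeffding's inequality in each coordinate gives
$$\mathbb P(|e_n|>g_0)\le2M\exp\Big(-\frac{KBg_0^2}{8MG^2}\Big).$$
As long as $\bar w_n\in\mathcal U$, we have $\mathrm{GR}_n\ge J(\bar w_n)-J^\star-\frac L2\delta_n^2\ge\Delta/2$. Decreasing $c_0$ if necessary and taking a union bound proves (35). ∎

## Appendix H. Proof for Theorem 3

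*(a)* Use the coordinates $Y=\mathcal A_0^{-1/2}W$ on the compact convex set $\mathcal A_0^{1/2}\mathcal W^p$. Put $\Psi_i(w)=\frac12|w|^2-\mu J_i(w)$ and
$$\widetilde\Psi(Y)=\sum_i\Psi_i\big((\mathcal A_0^{1/2}Y)_i\big).$$
The function $\widetilde\Psi$ is convex with a $2$-Lipschitz gradient, and $\mu p\,\mathcal F_\mu=\frac12|Y|^2-\widetilde\Psi(Y)$. Hence $\mu p\,\mathcal F_\mu$ has a $1$-Lipschitz gradient in $Y$. The same holds for every reweighting.

Let $\widetilde\phi_{j,n}$ be $\mathcal A_0^{1/2}$ applied to the stacked intermediate iterates of group $j$. It lies in $\mathcal A_0^{1/2}\mathcal W^p$, and (3) becomes
$$Y_{j,n}=\sum_{j'}A^{\mathsf G}_{jj'}\widetilde\phi_{j',n},\qquad\widetilde\phi_{j,n+1}=\nabla\widetilde\Psi(Y_{j,n})+\widetilde S_{j,n+1}.$$
The noises are conditionally independent, centered and bounded. Their covariances are bounded below because $A_0\succ0$. This is recursion (7), in dimension $pM$, for the risk $\mu p\,\mathcal F_\mu$. The reweighted steps in the statement become (14), and the likelihood bound (43) is unchanged. Appendices A–F use only these properties and Assumptions 3 and 4, so they apply and prove (a).

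*(b)* Write $W=\mathbb 1\otimes w+\mu U$, where $w\in\mathcal W$ and the blocks of $U$ sum to zero. On such vectors, $|U|_*^2=U^{\mathsf T}(\mathcal A_0^{-1}-I)U$ defines a norm. Comparing a minimizer with the feasible point $\mathbb 1\otimes w$ gives $|U|_*^2\le C|U|$. So $U$ is bounded, uniformly in $\mu$.

For bounded $U$, Taylor expansion and completion of the square give
$$\mathcal F_\mu(W)=J(w)+\frac\mu{2p}\Big(|U+\mathcal Rd(w)|_*^2-d(w)^{\mathsf T}\mathcal Rd(w)\Big)+O(\mu^2).\tag{47}$$
For any $w'\in\mathcal M$, the pair $(w',-\mathcal Rd(w'))$ is feasible for small $\mu$, because $w'$ is interior. Compare a minimizer $(w_\mu,U_\mu)$ with this pair, and use $J(w_\mu)\ge J(w')$. We obtain $J(w_\mu)\to J^\star$ and
$$d(w_\mu)^{\mathsf T}\mathcal Rd(w_\mu)\ge d(w')^{\mathsf T}\mathcal Rd(w')-O(\mu).$$
This proves the first claim.

If $d$ is constant, the same comparison gives $|U_\mu+\mathcal Rd|_*^2=O(\mu)$. In this case each $J_i-J$ is affine, so the remainder in (47) equals
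$$\frac{\mu^2}{2p}U^{\mathsf T}\big(I\otimes\nabla^2J(w)\big)U+o(\mu^2),$$
uniformly for bounded $U$. In the comparison, discard the nonnegative terms $J(w_\mu)-J^\star$ and $\frac\mu{2p}|U_\mu+\mathcal Rd|_*^2$. Divide by $\mu^2$ and pass to the limit along a convergent subsequence. The value of (37) at $w^o$ is then at most its value at $w'$. ∎
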